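# A Sharp Computational Threshold for Verifying Fairness in Noisy Quantum Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Fang and Ying reduced the fairness of a quantum decision model to its Lipschitz constant and computed that constant in time exponential in the number of qubits. We determine when noise makes this verification tractable. Consider arbitrarily wired circuits of $k$-qubit unitary gates, with depolarizing noise of rate $p$ after every layer and one measured qubit. For every sufficiently large odd $k$, verification with a constant gap is QMA-complete for $0<p<p_k$ and is in P for $p\ge p_k$, where
$$p_k=1-\frac{2^{k-1}}{k\binom{k-1}{(k-1)/2}}.$$
The tractable side rests on an extremal theorem: around this noise rate, no circuit of depth $d$ is less fair than the majority tree of depth $d-1$. This also gives the exact rate at which such circuits forget their input. For weight-shared quantum convolutional networks we find a transition from $\mathrm{QMA}_{\mathrm{EXP}}$-complete to P at $p=1-1/\sqrt2$.

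## 1 Introduction

**Fairness of Quantum Models:** A decision model is individually fair if similar inputs receive similar outcome distributions. Guan, Fang and Ying [1] showed that for a quantum model this property is governed by one number, the Lipschitz constant $K^*$. Their algorithm computes $K^*$ for 27 qubits, and they name 50 or more as the practical target.

**The Role of Noise:** The same paper shows that noise can improve fairness. Noise is also what makes verification necessary, since a noiseless unitary classifier always has $K^*=1$. This raises two questions. How much noise guarantees that deep models are fair? At which noise rates can fairness be verified in polynomial time? We show that they have the same answer for large odd gate size.

**Contributions of This Paper:**

1. ***Extremal Models***: For large odd $k$, we determine the largest $K^*$ among all depth-$d$ circuits, up to a shift of one layer (Theorem 1).
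2. ***Sharp Threshold***: For these $k$, verification is QMA-complete below $p_k$ and in P from $p_k$ on (Theorem 2). The hardness holds for every odd $k\ge3$. It also holds for two-qubit gates when $0<p\le6.9\%$, which covers all the depolarizing rates tested in [1].
3. ***Convolutional Models***: With shared weights there is a sharp transition whose two sides are provably different complexity classes (Theorem 3).

### 1.1 Related Works and Challenges

Throughout, $\theta=1-p$.

**Formulas versus Circuits:** Restoration by majority goes back to von Neumann [2]. In our normalization, $p_k$ is the threshold of classical *formulas* found by Hajek and Weller [3] and by Evans and Schulman [4]. Their proofs use the independence of the inputs of a gate.

For classical circuits, the bound of [5] applies when $k\theta^2<1$. For quantum circuits, Kempe et al. [6] prove forgetting when $\theta^2<2^{1/k}-1$, and they also allow arbitrary one-qubit channels. In the unitary model, entropy contraction [7,8] on the light cone gives $K^*=O((k\theta^2)^{d/2})$. Since $k(1-p_k)^2\to\pi/2$, these bounds leave a gap.

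The difficulty is that correlated wires can help a gate. We show that creating correlations always costs more bias than it returns. To our knowledge, no exact depolarizing threshold was known for arbitrarily wired circuits of general unitary gates.

**Ideal versus Noisy Verifiers:** Contraction coefficients of explicitly given channels are NP-hard to approximate [9], and related problems for ideal circuits are QMA-hard [10]. QMA also tolerates noise on the witness when the verifier is ideal [11]. Here every layer is noisy and the adversary chooses every input qubit, so there are no clean ancillas for fault tolerance.

**Bounds versus Decisions:** Doeblin coefficients give sufficient conditions for fairness [12]. Theorem 2 shows that below the threshold no polynomial-time bound is within a constant factor of $K^*$ on all models, unless P = QMA.

## 2 Quantum Decision Models

Let $\mathcal D(\rho)=\theta\rho+pI/2$ be the one-qubit depolarizing channel.

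**Definition 1.** A *$(k,p)$-model* of depth $d$ applies
$$\mathcal E=\mathcal D^{\otimes n}\circ\mathcal U_d\circ\cdots\circ\mathcal D^{\otimes n}\circ\mathcal U_1$$
to an arbitrary $n$-qubit state and measures one qubit in the $Z$ basis. Each $\mathcal U_t$ is a tensor product of unitary gates on at most $k$ qubits each.

A model is *$(\varepsilon,\delta)$-fair* if inputs within trace distance $\varepsilon$ give outcome distributions within total variation distance $\delta$. By [1, Theorems 1 and 3], this holds exactly when $\delta\ge K^*\varepsilon$, where
$$K^*=\tfrac12\big(\lambda_{\max}(A)-\lambda_{\min}(A)\big),\qquad A=\mathcal E^\dagger(Z).\tag{1}$$

**Problem 1 (Gapped Fairness Verification).** Fix $k$ and rationals $p$ and $0<K_0<K_1$. Given a $(k,p)$-model with gate entries in $\mathbb Q(i)$, decide whether $K^*\le K_0$ or $K^*\ge K_1$, promised that one holds.

## 3 Characterizing the Least Fair Models

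Let $m_i(s)$ be the expected sign of a sum of $i$ independent $\pm1$ variables of mean $s$, with $\operatorname{sgn}0=0$. Considering ties gives $m_{2l}=m_{2l-1}$ and $m_{2l+1}-m_{2l}=s\Pr[\text{tie among }2l]$. Hence
$$m_i(s)=s\sum_{0\le l<i/2}\binom{2l}{l}\Big(\frac{1-s^2}{4}\Big)^l.\tag{2}$$
For odd $k$ put $\mu_k=m_k'(0)=1/(1-p_k)\sim\sqrt{2k/\pi}$. Define
$$a_0=1,\qquad a_{d+1}=\theta\,m_k(a_d).$$

**Theorem 1.** There is $k_0$ such that for all odd $k\ge k_0$, all $p$ with $1\le k\theta^2\le2$ and all $d\ge1$, the supremum of $K^*$ over $(k,p)$-models of depth $d$ satisfies
$$a_d\le\sup K^*\le a_{d-1}.$$

*Proof (Outline).* Majority is balanced, so it is one output bit of a permutation of $\{0,1\}^k$. A tree of these gates, run on the all-zero and all-one inputs, gives the lower bound.

For the upper bound, call the amount by which a wire's bias falls short of the tree value its *deficit*. By unitarity, at most one output of each gate has a small deficit. We use this to bound covariances linearly in the deficits, with a small constant. Appendix A gives the proof. ∎

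## 4 Fairness Verification

**Theorem 2.**

1. Let $k\ge k_0$ be odd and $p\ge p_k$. Then $K^*\to0$ as $d\to\infty$, uniformly over all models, and Problem 1 is in P for all $K_0<K_1$.
2. Let $k\ge3$ be odd and $0<p<p_k$, or let $k=2$ and $0<p\le0.069$. Then there is $b>0$ such that Problem 1 is QMA-complete whenever $0<K_0<K_1\le b$.

### 4.1 The Tractable Phase

*Proof of Theorem 2(1).* Additional depolarizing noise is a mixture of Pauli operators. These can be absorbed into the gates, and $K^*$ is convex in $\mathcal E$. So it suffices to bound $K^*$ at $p=p_k$, where Theorem 1 applies for large $k$. There (2) gives $\theta m_k(s)<s$ for $s>0$, so $a_d\to0$.

Fix $d_0$ with $a_{d_0}<K_1$ at $p=p_k$. The following algorithm solves Problem 1.

1. If $d>d_0$, answer $K^*\le K_0$.
2. Otherwise restrict the model to the light cone of the measured qubit, which has at most $k^{d_0}$ qubits, and evaluate (1) to sufficient accuracy. ∎

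### 4.2 The Hard Phase

*Proof of Theorem 2(2) (Outline).* The noise supplies random bits that the adversary cannot control. With them we make $A$ a small multiple of a local Hamiltonian. Alternating majority and squaring then amplifies the promise gap in logarithmic depth. Appendix B gives the proof. ∎

**Remark 1.** The first half of this reduction works for every $0<p<1$ and $k\ge2$. Computing $K^*$ to inverse-polynomial accuracy is therefore QMA-hard at every such noise rate, so the gap in Problem 1 is essential.

## 5 Convolutional Models

The scalability experiments of [1] use quantum convolutional neural networks (QCNNs) [13], with noise between convolution and pooling. A *weight-shared QCNN* of width $w$ acts on a line of $2^L$ sites, each of $w$ qubits. Each of its $L$ stages does the following.

1. Apply one two-site unitary to all odd bonds, then another to all even bonds.
2. Apply $\mathcal D$ to every qubit.
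3. Apply one two-site unitary to all odd bonds and discard the second site of each.

One qubit of the last site is measured. The input to Problem 1 is now the list of $3L$ gates.

**Theorem 3.** If $p\ge1-1/\sqrt2$, Problem 1 for weight-shared QCNNs is in P for every fixed width. If $0<p<1-1/\sqrt2$, there are $w$ and $b>0$ such that it is $\mathrm{QMA}_{\mathrm{EXP}}$-complete, and hence not in P, whenever $0<K_0<K_1\le b$.

*Proof (Outline).* A stage multiplies the entropy deficit per qubit by at most $2\theta^2$. When $2\theta^2>1$, a majority taken after several stages amplifies. The same constant governs classical broadcasting on binary trees (see [14]). Appendix C gives the proof. ∎

## 6 Conclusion

For large odd gate size, fairness can be verified efficiently exactly when noise makes every deep model fair, unless P = QMA. Three limits remain. We have not estimated $k_0$, and the proof would make it very large. For two-qubit gates, the range between $6.9\%$ and the entropy bound of $29.3\%$ is open. Finally, Theorem 1 uses unitarity and does not cover circuits with resets.

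# Appendix

## A Proof of Theorem 1

Here $k$ is odd and large, and $1\le k\theta^2\le2$. The letters $C,c$ denote positive absolute constants that may change from line to line. Put $q=3\theta$, so $kq^2\le18$.

### A.1 A Classical Markov Chain

Let $\Omega\subset\mathbb R^3$ consist of the four unit vectors of a regular tetrahedron. Every function on $\Omega$ is affine. A distribution on $\Omega$ with mean $m$ has density $1+3m\cdot x$ with respect to the uniform one. By Pinsker's inequality and the $\chi^2$ bound, its entropy $H$ satisfies
$$|m|^2/2\le\ln4-H\le3|m|^2.\tag{3}$$

Let $\sigma=(X,Y,Z)$ and $\pi_x=(I+x\cdot\sigma)/2$. The channel $\mathcal D$ can be implemented in three steps:

1. Measure the POVM $\{\pi_x/2\}_{x\in\Omega}$, with outcome $x$.
2. Put $z=x$ with probability $q$, and otherwise draw $z$ uniformly.
3. Prepare $\pi_z$.

Indeed, a Bloch vector $r$ gives $\mathbb Ex=r/3$ and $\mathbb Ez=\theta r$.

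A *wire of layer $t$* is a qubit just after $\mathcal U_t$. The variables $x_v,z_v$ of the wires form a Markov chain $\mathbf x^1\to\mathbf z^1\to\mathbf x^2\to\cdots$. The step $\mathbf z^t\to\mathbf x^{t+1}$ is a product over gates. A gate $U$ on a set $Q$ contributes the doubly stochastic matrix $2^{-|Q|}\operatorname{tr}(\pi_{x_Q}U\pi_{z_Q}U^\dagger)$.

Condition on $\mathbf x^1$, and define
$$r_v=3\,\mathbb Ex_v,\qquad B_1=3,\qquad B_{t+1}=m_k(\theta B_t).$$
The *deficit* of a wire $v$ of layer $t$ is $\Delta_v=B_t-|r_v|$. We shall prove that all deficits are nonnegative. Averaging over $\mathbf x^1$ then gives $K^*\le\theta B_d\le a_{d-1}$, because $\theta B_1\le1$ and $m_k$ is increasing.

For $s\le3\theta$ and $l<k/2$, the $l$-th term of (2), including the factor $s$, is at least $cs/\sqrt k$. In particular $cB_t\le B_{t+1}\le CB_t$.

### A.2 Weak Dependence Between Wires

For a function $h$ of $\mathbf x^t$, let $\nabla_vh$ be the largest change in $h$ caused by changing only $x_v$. Put $\|\nabla h\|^2=\sum_v(\nabla_vh)^2$.

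**Lemma 1.** For every $t$ and all functions $f$ of $\mathbf z^t$ and $h$ of $\mathbf x^t$,
$$\operatorname{Var}\mathbb E[f|\mathbf x^t]\le\tfrac Ck\operatorname{Var}f,\qquad \operatorname{Var}\mathbb E[h|\mathbf z^t]\le\tfrac Ck\operatorname{Var}h,\qquad\operatorname{Var}h\le C\|\nabla h\|^2.$$

*Proof.* The case $t=1$ is trivial. Densities and $L_p$ norms below refer to the uniform measure.

For $|Q|\le k$, the density $L_x$ of $z_Q$ given $x_Q=x$ is a product. Both $L_x^2$ and $L_x^{-3}$ have uniform mean at most $(1+Cq^2)^k\le C$.

Fix $\mathbf x^{t-1}$ and a gate of layer $t$. Let $\mu$ be the density of its outputs $x_Q$, and $N$ the density of their noisy versions $z_Q$. Double stochasticity gives $\|\mu\|_2\le C$. Since $N$ is a mixture of the $L_x$, convexity gives $\|N^{-1/2}\|_6\le C$.

Write $T_qf(x)=\mathbb E[f(z)|x]$. By hypercontractivity on finite product spaces [15, Chapter 10], there is an absolute $q_0>0$ such that $T_{q_0}$ is a contraction from $L_{3/2}$ to $L_2$ and from $L_2$ to $L_4$. Factor $T_q=T_{q_0}T_{q/q_0^2}T_{q_0}$. For a function $f$ of $z_Q$ with uniform mean $\bar f$,
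$$\operatorname{Var}_\mu(T_qf)\le\|\mu\|_2\|T_qf-\bar f\|_4^2\le Cq^2\|f\|_{3/2}^2\le Cq^2\|N^{1/2}f\|_2^2.$$
The last step is Hölder's inequality. Thus $(x_Q,z_Q)$ has squared maximal correlation at most $\gamma=C/k$.

Given $\mathbf x^{t-1}$, these pairs are independent across gates. The maximal correlation of independent pairs is the largest of the individual ones [16]. So for every function $f$ of $\mathbf z^t$,
$$\mathbb E\operatorname{Var}(T_qf|\mathbf x^{t-1})\le\gamma\operatorname{Var}f.$$
Assume inductively that the first inequality holds at layer $t-1$ with constant $2\gamma\le1/2$. Applied to $\mathbb E[h|\mathbf z^{t-1}]$, it gives
$$\operatorname{Var}h\le2\,\mathbb E\operatorname{Var}(h|\mathbf x^{t-1}).\tag{4}$$
Taking $h=T_qf$ closes the induction. The second inequality is the adjoint of the first.

For the third, apply the Efron–Stein inequality over the gates to the right side of (4). With the other gates fixed, the variance over one gate is at most $\|\mu\|_2\|h-\bar h\|_4^2$. By McDiarmid's inequality this is at most $C\sum_{v\in Q}(\nabla_vh)^2$. ∎

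**Lemma 2.** Suppose all deficits before layer $t$ are nonnegative. Let $v$ be a wire of layer $t$, and $h$ an $\mathbb R^3$-valued function of the other wires of that layer. Then
$$|\mathbb E[(x_v-\mathbb Ex_v)\cdot h]|\le CB_t\,(\mathbb E|h|^2)^{1/2}.$$

*Proof.* Put $g_v=\mathbb E[x_v|x_{-v}]$, where $-v$ denotes the other wires of the layer, and let $e_t=\max_v\mathbb E|g_v|^2$. By Cauchy–Schwarz it suffices to show $e_t\le CB_t^2$. We have $e_1=1$.

Let primes denote layer $t+1$, and let $v$ leave a gate on $Q$. Data processing, double stochasticity and the chain rule give, in turn,
$$H(x'_Q|x'_{-Q})\ge H(x'_Q|z_{-Q})\ge H(z_Q|z_{-Q})\ge\sum_{j\in Q}H(z_j|z_{-j}).$$
The left side is at most $(|Q|-1)\ln4+H(x'_v|x'_{-v})$. Also $\mathbb E[z_j|z_{-j}]=q\,\mathbb E[g_j|z_{-j}]$. By (3) and Lemma 1,
$$\tfrac12\mathbb E|g'_v|^2\le3q^2\sum_{j\in Q}\mathbb E\big|\mathbb E[g_j|z_{-j}]\big|^2\le3q^2k\big(B_t^2/9+Ce_t/k\big).$$
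So $e_{t+1}\le CB_t^2+Ce_t/k$. Since $B_t\le CB_{t+1}$ and $k$ is large, $e_t/B_t^2$ stays bounded. ∎

### A.3 A Single Gate

Let $\tau$ be the normalized trace on $k$ qubits, and use the corresponding Schatten norms. Let $O=\sum_P\hat O(P)P$ be the Pauli expansion of a Hermitian contraction, and define
$$F_O(x)=\tau\Big(O\bigotimes_j(I+qx_j\cdot\sigma)\Big),\qquad \iota_j(O)^2=\sum_{P:P_j\ne I}\hat O(P)^2.$$
The function $F_O$ is affine in each $x_j\in\mathbb R^3$. Write $\partial_{j,a}$ for the derivative in the $a$-th coordinate of $x_j$. Put $w_{ij}=\max_a\nabla_i\partial_{j,a}F_O$ and $w_j^2=\sum_iw_{ij}^2$.

**Lemma 3.**
$$\|\nabla F_O\|^2\le\frac Ck,\qquad\nabla_jF_O\le\frac{C\iota_j(O)}{\sqrt k},\qquad\sum_jw_j^2\le\frac C{k^2},\qquad w_j\le\frac{C\iota_j(O)}k.$$

*Proof.* Let $|P|$ be the weight of $P$. Expand $F_O$ and apply Cauchy–Schwarz:
$$|\partial_{j,a}F_O|^2\le2q^2(1+2q^2)^k\sum_{P_j\ne I}2^{-|P|}\hat O(P)^2,$$
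$$|\partial_{i,b}\partial_{j,a}F_O|^2\le4q^4(1+2q^2)^k\sum_{P_i,P_j\ne I}2^{-|P|}\hat O(P)^2.$$
Now sum, using $|P|^22^{-|P|}\le2$ and $\sum_P\hat O(P)^2\le1$. ∎

Next fix vectors $r_1,\dots,r_k$ of length at most $B\le3$. Choose local bases in which each $r_j$ points along the positive $Z$ axis. Put
$$S=\sum_jZ_j,\qquad \mathrm{Maj}=\operatorname{sgn}S,\qquad\bar\Delta=\frac1k\sum_j(B-|r_j|).$$
Define the deficit that $O$ would have on independent inputs by
$$\hat\Delta(O)=m_k(\theta B)-F_O(r_1/3,\dots,r_k/3).$$

**Lemma 4.** If $O$ is traceless, then $\hat\Delta(O)\ge c\bar\Delta$ and $\|O-\mathrm{Maj}\|_2\le C(\hat\Delta(O)/B)^{1/8}$.

*Proof.* Let $f:\{\pm1\}^k\to[-1,1]$ be the diagonal of $O$, so $\mathbb Ef=0$ under uniform $y\in\{\pm1\}^k$. Put $s=\theta B$ and $\beta_j=|r_j|/B$. Then $F_O(r/3)=\mathbb E[fL]$ with $L=\prod_j(1+s\beta_jy_j)$.

The function $L$ is the average of $L_J=\prod_{j\in J}(1+sy_j)$, where $J$ contains each $j$ independently with probability $\beta_j$. The difference $L_J-(1-s^2)^{|J|/2}$ has the sign of $\sum_{j\in J}y_j$. Therefore
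$$\mathbb E[fL_J]\le\mathbb E\big|L_J-(1-s^2)^{|J|/2}\big|=m_{|J|}(s).$$
As $k$ is odd, $m_k(s)-m_i(s)$ contains at least $(k-i)/2$ terms of (2), each at least $cB/k$. Averaging over $J$ proves the first claim.

For the second, let $\hat\Delta(O)\le\xi B$ with $0<\xi\le1$. By Parseval's identity,
$$\|L-L_{[k]}\|_2^2=\sum_Js^{2|J|}\Big(1-\prod_{j\in J}\beta_j\Big)^2\le s^2(1+s^2)^k\sum_j(1-\beta_j)\le CB\bar\Delta\le C\xi B^2.$$
Consequently
$$\mathbb E\Big[|\mathrm{Maj}-f|\,\big|L_{[k]}-(1-s^2)^{k/2}\big|\Big]=m_k(s)-\mathbb E[fL_{[k]}]\le C\sqrt\xi\,B.$$
For $0<\epsilon\le1$, the second factor is at least $c\epsilon B$ wherever $|S|\ge\epsilon\sqrt k$, and $\Pr[|S|<\epsilon\sqrt k]\le2\epsilon$. Taking $\epsilon=\xi^{1/4}$ gives $\mathbb E|\mathrm{Maj}-f|\le C\xi^{1/4}$. Finally,
$$\|O-\mathrm{Maj}\|_2^2\le2-2\,\mathbb E[f\,\mathrm{Maj}]=2\,\mathbb E|\mathrm{Maj}-f|.\qquad∎$$

For an output $v$ of a gate $U$ and a unit vector $e\in\mathbb R^3$, put
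$$O_{v,e}=U^\dagger(e\cdot\sigma)_vU,\qquad u_{vj}=\max_e\nabla_jF_{O_{v,e}}.$$
Lemma 3, applied to three orthogonal directions, gives $\sum_ju_{vj}^2\le C/k$.

**Lemma 5.** Suppose $\|O_{v,e}-\mathrm{Maj}\|_2\le\eta\le1$ and $k\ge\eta^{-6}$. Then $\iota_j(O_{v,e})\le C\eta$ and $u_{vj}\le C\eta/\sqrt k$ for all $j$.

*Proof.* Write $O=O_{v,e}$. Let $G$ be $S/(\eta^2\sqrt k)$ with its eigenvalues clipped to $[-1,1]$. Then $G$ is an $\eta$-Lipschitz function of $S$, and $\|O-G\|_2\le3\eta$. So $\iota_j(O)\le4\eta$, and Lemma 3 handles the direction $e$.

For $e'\perp e$, the operator $O'=O_{v,e'}$ anticommutes with the involution $O$. We have $\partial_{j,a}F_{O'}=q\,\tau(O'W)$, where
$$W=\sigma_a^{(j)}\otimes\bigotimes_{i\ne j}(I+qx_i\cdot\sigma),\qquad\|W\|_2\le C.$$
Thus
$$2|\tau(O'W)|=|\tau(O'(W-OWO))|\le\|[W,O]\|_1\le2\|W\|_2\|O-G\|_2+\|[W,G]\|_2.$$
Comparing matrix entries gives $\|[W,G]\|_2\le\eta\|[W,S]\|_2$. The operators $[W,Z_i]$ are mutually orthogonal, because $W$ is a tensor product of Hermitian factors. Their norms are at most $Cq$ for $i\ne j$, and at most $C$ for $i=j$. Hence $\|[W,S]\|_2\le C$ and $|\tau(O'W)|\le C\eta$. Linearity in the direction completes the proof. ∎

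### A.4 The Induction

In each gate of a layer $t\ge2$, call one output with the largest $|r_v|$ *principal* and the others *secondary*. Call all wires of layer 1 principal. For real functions $\alpha,\beta$ of one layer, put
$$\Gamma(\alpha,\beta)=\|\nabla\beta\|\sum_v\Delta_v\nabla_v\alpha+\|\nabla\alpha\|\sum_v\Delta_v\nabla_v\beta.$$

By Lemma 4 with $B=B_t$, fix an absolute $c_0>0$ such that $\hat\Delta(O)<2c_0B_{t+1}$ forces $\|O-\mathrm{Maj}\|_2\le1/2$. We then choose a small $\zeta\le1$, then a small $\eta$, and finally $k_0$. The constants $C,c$ do not depend on these three choices.

We prove the following for every layer $t$.

- **(I)** Every wire has $\Delta_v\ge0$, and every secondary wire has $\Delta_v\ge c_0B_t$.
- **(II)** If $\alpha,\beta$ depend on disjoint sets of principal wires, then $|\operatorname{Cov}(\alpha,\beta)|\le\zeta\,\Gamma(\alpha,\beta)$.

Both hold at $t=1$, where the variables are constants. Assume them up to layer $t$.

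**Step 1: all covariances at layer $t$.** Let $\alpha,\beta$ depend on arbitrary disjoint sets of wires. For a secondary wire $v$ of $\alpha$, write
$$\alpha=\alpha_0+(x_v-\mathbb Ex_v)\cdot\alpha_1,$$
where $\alpha_0,\alpha_1$ do not depend on $x_v$. Then $|\alpha_1|\le3\nabla_v\alpha$, and $\nabla_i\alpha_0\le\nabla_i\alpha$ for all $i$.

Apply Lemma 2 to $h=(\beta-\mathbb E\beta)\alpha_1$, and then Lemma 1 and (I). Replacing $\alpha$ by $\alpha_0$ changes the covariance by at most
$$CB_t\,\nabla_v\alpha\,\|\nabla\beta\|\le C\Delta_v\nabla_v\alpha\,\|\nabla\beta\|.$$
Remove all secondary wires from both functions in this way and apply (II). This gives
$$|\operatorname{Cov}(\alpha,\beta)|\le C\,\Gamma(\alpha,\beta).\tag{5}$$

**Step 2: correlations return at most half the deficit.** Fix a gate of layer $t+1$ and an output $v$. If the gate has fewer than $k$ inputs, add unused inputs with $r_j=0$. Let $e$ be a unit vector with $e\cdot r_v=|r_v|$, and write $O=O_{v,e}$ and $\hat\Delta=\hat\Delta(O)$, with $B=B_t$. Then
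$$\Delta_v=B_{t+1}-\mathbb EF_O(x),\qquad\hat\Delta=B_{t+1}-F_O(\mathbb Ex).$$

Replace the inputs by their means one at a time. Take the secondary inputs first. Then take the principal inputs, numbered so that $\Delta_1\ge\Delta_2\ge\cdots$. Replacing $x_j$ changes the expectation by $\sum_a\operatorname{Cov}(x_{j,a},h_{j,a})$, where $h_{j,a}$ is $\partial_{j,a}F_O$ with the earlier inputs at their means. Note that $\nabla_ih_{j,a}\le w_{ij}$.

By (II) and Cauchy–Schwarz, the principal inputs contribute at most
$$C\zeta\sum_jw_j\Big(\sum_{i\ge j}\Delta_i^2\Big)^{1/2}\le\frac{C\zeta}k\Big(\sum_ii\,\Delta_i^2\Big)^{1/2}\le C\zeta\bar\Delta.$$
Here we used Lemma 3 and $i\Delta_i\le k\bar\Delta$. By Lemma 4, we can fix $\zeta$ so that this is at most $\hat\Delta/4$.

By Lemmas 1 and 2, the secondary inputs contribute at most $CB_t\sum_{j\text{ secondary}}w_j$. Call $v$ *near* if $\|O-\mathrm{Maj}\|_2\le\eta$, and *far* otherwise.

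- If $v$ is near, Lemmas 3 and 5 give $w_j\le C\eta/k$. By (I), the contribution is at most $C\eta\bar\Delta$.
- If $v$ is far, Lemma 4 gives $\hat\Delta\ge c\eta^8B_t$. By Lemma 3, the contribution is at most $CB_t/\sqrt k$.

For small $\eta$ and large $k$, it is at most $\hat\Delta/4$ in both cases. Therefore
$$\Delta_v\ge\hat\Delta/2\ge c\bar\Delta\ge0.\tag{6}$$

Suppose two outputs of the gate had deficits below $c_0B_{t+1}$. By (6), both their operators would be within $1/2$ of $\mathrm{Maj}$. But these operators are conjugates of Pauli operators on different qubits, so they are at distance $\sqrt2$. This proves (I) for layer $t+1$.

**Step 3: principal covariances at layer $t+1$.** Every output $v$ satisfies
$$\sum_ju_{vj}\Delta_j\le C\eta\sqrt k\,\Delta_v.\tag{7}$$
If $v$ is near, this follows from Lemma 5 and (6). If $v$ is far, the left side is at most $CB_t\le C\eta^{-8}\Delta_v$, which suffices for large $k$.

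Let $\alpha,\beta$ depend on disjoint sets of principal wires of layer $t+1$. Put $\tilde\alpha=\mathbb E[\alpha|\mathbf x^t]$ and $\tilde\beta=\mathbb E[\beta|\mathbf x^t]$. Principal wires leave distinct gates, so they are independent given $\mathbf x^t$. Hence $\operatorname{Cov}(\alpha,\beta)=\operatorname{Cov}(\tilde\alpha,\tilde\beta)$, and $\tilde\alpha,\tilde\beta$ depend on disjoint sets.

Let $v$ be the principal output of the gate that reads $j$. Changing $x_j$ changes the law of $x_v$ by at most $u_{vj}$ in total variation, and affects no other principal wire. So $\nabla_j\tilde\alpha\le u_{vj}\nabla_v\alpha$. Together with (7), this yields
$$\|\nabla\tilde\alpha\|\le\frac C{\sqrt k}\|\nabla\alpha\|,\qquad\sum_j\Delta_j\nabla_j\tilde\alpha\le C\eta\sqrt k\sum_v\Delta_v\nabla_v\alpha.$$
The same holds for $\beta$. Now (5) gives $|\operatorname{Cov}(\alpha,\beta)|\le C\eta\,\Gamma(\alpha,\beta)$. Choosing $\eta\le\zeta/C$ proves (II) for layer $t+1$, and with it Theorem 1. ∎

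## B Proof of Theorem 2(2)

**Membership.** The witness consists of two input registers. The verifier picks $i\in\{0,1\}$ at random, runs the model on register $i$, and accepts if the outcome is $i$. The best acceptance probability is $(1+K^*)/2$.

For hardness, call the pullback of $Z$ from a qubit to the input its *signal*. A signal $A$ has *amplitude* $y$ if $\lambda_{\max}(A)=-\lambda_{\min}(A)=y$. Measuring that qubit then gives $K^*=y$. We first allow *coins*, which are qubits initialized to $I/2$, and remove them at the end.

### B.1 Encoding a Hamiltonian

The following gadgets use two-qubit gates. The formulas include the noise.

- **Scale.** A coin selects a $Y$-rotation by $\pm\arccos c$. This maps $A$ to $c\theta A$, for any $c\in[-1,1]$.
- **Multiply.** A CNOT maps signals $A,A'$ of disjoint subcircuits to $\theta A\otimes A'$.
- **Average.** A coin controls a $Z$ on the first of two qubits. The next gate pulls $Z_1$ back to $\frac12(Z_1+Z_2+X_1X_2+Y_1Y_2)$, which is possible because this is a traceless involution. The coin removes the last two terms. So any signals $A,A'$ give $\theta^2(A+A')/2$.
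- **Split.** Apply $(I+i\,\mathrm{SWAP})/\sqrt2$ to a qubit and a coin. On either output, each $P\in\{X,Y,Z\}$ pulls back to $\theta P/2$.

The following problem is QMA-hard [17]. We are given $a\in[0,1]$ and a traceless 2-local Hamiltonian $H$ on $n$ qubits, whose Pauli coefficients have absolute sum at most 1. We must decide whether $\lambda_{\max}(H)\ge a$ or $\lambda_{\max}(H)\le a-1/\mathrm{poly}(n)$.

The operator $H'=Z\otimes(I+H)$ has amplitude $1+\lambda_{\max}(H)$. Write $H'=\sum_{i=1}^Tc_iP_i$, where $T$ is a power of two and each $P_i$ has weight between 1 and 3.

Split every qubit into $T$ qubits by a binary tree. For each $i$, take the $i$-th descendants of the qubits of $P_i$, change their bases, and multiply them. This gives a known inverse-polynomial multiple of $P_i$. Scale these signals and average them along a binary tree. The resulting signal is $sH'$ for a known $s\ge1/\mathrm{poly}(n)$.

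### B.2 Amplifying the Gap

An *amplifier* is a fixed gadget that maps signals $A_1,\dots,A_l$ of disjoint subcircuits to $F(A_1,\dots,A_l)$. Here $F$ must be odd and multi-affine, with positive linear coefficients of sum $\lambda>1$.

**Lemma 6.** Given scaling, multiplication and an amplifier, there is $b_0>0$ with the following property. Suppose a signal has amplitude at least $x$ or at most $x(1-1/R)$, for a known $x\ge1/R$. Then a tree of gadgets with $O(\log R)$ levels, applied to disjoint copies, gives amplitude at least $b_0$ or at most $2^{-R}$, respectively.

*Proof.* On disjoint copies, the amplifier maps amplitude $y$ to $f(y)=\max_{[-y,y]^l}F$, because the maximum is attained at a vertex. The function $f$ is nondecreasing. For small $y$ it is the polynomial $F(y,\dots,y)=\lambda y+O(y^3)$, so $d\ln f/d\ln y\ge1-O(y^2)$.

Define a *boost at $x$* as follows. Apply $f$ until the image of $x$ lies in $[b_0/\theta,\,4\lambda b_0/\theta]$, skipping this if $x$ is already larger. Then scale so that the image is $b_0$. This takes $O(1+\log(1/x))$ levels.

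The iterates grow geometrically. So on $(0,x]$ the product of the logarithmic derivatives is at least $1-O(b_0^2)\ge3/4$, if $b_0$ is small. A boost therefore sends $y\ge x$ to at least $b_0$, and $y\le x$ to at most $b_0(y/x)^{3/4}$.

Boost at $x$. Then repeatedly multiply two copies and boost at the image of $b_0$. Each round has a constant number of levels. It preserves $y\ge b_0$, and for $y<b_0$ it multiplies $\ln(b_0/y)$ by at least $3/2$. In the second case of the promise this logarithm starts at $3/(4R)$ or more, so $O(\log R)$ rounds suffice. ∎

For odd $k\ge3$, the majority gate is an amplifier when $p<p_k$, since $\lambda=\theta\mu_k>1$.

For $k=2$ we use a relative-phase Toffoli gate, as in [18]. On qubits $1,2,3$, apply these four layers:

1. A CNOT from 1 to 2, while a coin controls a $Z$ on 3.
2. A CNOT from 1 to 3 followed by a Hadamard on 1 controlled by 3, as a single gate.
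3. A controlled-$Z$ on 1 and 2.
4. A Hadamard on 1 controlled by 3.

Pulling $Z_1$ back to just after the gate of layer 2 gives
$$\tfrac{\theta^3}2\big[(I+\theta^2Z_3)Z_1+\theta(I-\theta^2Z_3)Z_2X_1\big].$$
After the controlled Hadamard, each term containing $X_1$ acquires an $X$ or $Y$ on qubit 3 from the CNOT, and the coin removes it. The remaining terms give
$$F(z)=\tfrac14\theta^4(1+\theta^2)\big[z_1+z_3+\theta^2z_2(1-z_1z_3)\big].$$
So $\lambda=\theta^4(1+\theta^2)(2+\theta^2)/4$, which exceeds 1 for $\theta\ge0.931$.

Applying Lemma 6 to $sH'$ with $n\le R\le\mathrm{poly}(n)$ gives a circuit of polynomial size.

### B.3 Removing the Coins

Let $t=\lceil\log_2n\rceil$. A depth-$t$ CNOT tree on additional input qubits gives a signal of norm $\theta^{2^t-1}$. Let two such qubits control a $Z$ and an $X$ on a third. Each of $X,Y,Z$ on the third qubit then pulls back to an operator of norm at most $\theta^{n-1}$. So the channel producing it is within $3\theta^{n-1}$ of a coin in diamond norm.

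Prepare all coins in this way during the first $t+2$ layers. Coins are unchanged by noise while they wait. The delay multiplies the terms $P_i$ by known inverse-polynomial factors, which we absorb when choosing $s$.

Finally, round each gate within $2^{-n}$ to a unitary over $\mathbb Q(i)$. The total error is $2^{-\Omega(n)}$. For large $n$, the two cases give $K^*\ge b_0/2$ and $K^*\le2^{-\Omega(n)}$. The theorem follows with $b=b_0/2$. ∎

## C Proof of Theorem 3

**The tractable phase.** For an $n$-qubit state let $\xi=D(\rho\|I/2^n)/n$. Beigi [19, Theorem 2, Lemma 8 and Section 3] shows that under product depolarizing noise with $\theta=e^{-u}$,
$$d\xi/du\le-4\alpha(\xi)\,\xi,$$
where $\alpha$ is an explicit increasing function with $\alpha(\xi)>1/2$ for $\xi>0$.

Unitaries preserve $\xi$, and discarding half the qubits at most doubles it. So if $2\theta^2\le1$, no stage increases $\xi$. A stage that ends with $\xi\ge\epsilon$ multiplies it by at most $2\theta^{4\alpha(\epsilon/2)}<1$. Hence the final $\xi$ tends to 0 uniformly as $L\to\infty$. Pinsker's inequality gives $K^*\le\sqrt{2w\xi}$, and the algorithm of Section 4.1 applies.

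**The hard phase.** Membership in $\mathrm{QMA}_{\mathrm{EXP}}$ follows as in Appendix B.

By [20, Theorem 2.5], there is a fixed two-particle term $h$ with the following property. For $N$ given in binary, deciding the ground energy of $H_N=\sum_{i<N}h_{i,i+1}$ with gap $1/\mathrm{poly}(N)$ is $\mathrm{QMA}_{\mathrm{EXP}}$-hard.

Enlarge the particle dimension to a power of two, setting $h$ equal to $\|h\|$ on the added part of the two-particle space. This preserves the ground energy. After negating, shifting and rescaling, $h$ is a traceless contraction and the question concerns $\lambda_{\max}(H_N)$. Let $\ell$ be the bit length of $N$.

Take all convolution gates to be trivial. For now, let each pooling gate be a uniform mixture of $2^r$ unitaries, with $r$ constant.

*Mixing signals.* Designate a constant number of qubits in each site, and let $P_l$ range over a constant number of nonidentity Pauli strings on two sites. Pad both lists to lengths that are powers of two. Consider this pooling gate: choose $(i,l)$ at random, map $P_l$ to $Z_i$ by a Clifford gate, scale qubit $i$, and flip the other designated qubits at random. It pulls every $Z_i$ back to $\sum_lc_{il}P_l$, for any sufficiently small coefficients $c_{il}$.

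So there is a constant $\beta\in(0,1/2]$ with the following property. If both sites carry signals $A_a$, then each new signal can be any linear combination of $A_a\otimes I$, $I\otimes A_b$ and $A_a\otimes A_b$ with coefficients in $[-\beta,\beta]$.

*Building $H_N$.* The first stage reads one particle from each pair of sites. After $j$ further stages, a site covers $2^j$ particles. With $s_j=s_0\beta^j$ and a small $s_0$, we keep these signals:

- $s_jP$ for each nonidentity Pauli string $P$ on the first particle, and likewise on the last;
- $s_j^2H_{2^j}$;
- $s_j^2H_{N\bmod2^j}$ on the leading particles, where $H_0=H_1=0$.

Each chain Hamiltonian at the next level is a sum of Hamiltonians of the two halves and possibly the middle bond. The middle bond is a combination of boundary signals and their products. So the list can be updated.

After $j=\ell$, one more stage gives $\beta s_\ell^3\,P\otimes(NI+H_N)$. Its amplitude is $\beta s_\ell^3(N+\lambda_{\max}(H_N))$.

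*Amplifying.* Collect $2^t$ disjoint copies of a signal over $t$ stages, and let the last pooling gate take the majority of $2^t-1$ of them. This gadget has
$$\lambda=\theta^t\mu_{2^t-1}\sim\sqrt{2/\pi}\,(\sqrt2\,\theta)^t,$$
which exceeds 1 for a large constant $t$. It needs only constant width. Scaling and multiplication take one stage each. Multiplication now has the factor $\theta^2$, which does not affect Lemma 6. That lemma, with $R=2^{O(\ell)}$, adds $O(\ell)$ stages. All gates of a stage are identical.

*Removing the randomness.* Add $r$ qubits to every site and prepend $\ell$ stages. Each of these keeps the data of the first site and XORs the added qubits of the two sites. Every added qubit then has a signal of norm at most $\theta^{2^\ell}$. The delay only requires taking $s_0=2^{-O(\ell)}$.

Each later pooling gate uses the added qubits of the second site as controls and passes on those of the first. With $L=O(\ell)$ stages in all, the error is at most $r2^L\theta^{2^\ell}=o(1)$. Rounding the gates within $4^{-L}$ adds $o(1)$.

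The reduction runs in time polynomial in $\ell$ and gives $K^*\ge b_0/2$ or $K^*=o(1)$. Since $\mathrm{QMA}_{\mathrm{EXP}}$ contains EXP, the time hierarchy theorem shows that the problem is not in P. ∎
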